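# Softmax Attention via Convex Duality: Polynomial-Time Global Training in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahiner et al. (2022) proved that training multi-head self-attention with linear or ReLU activation is equivalent to a convex program. We extend their theorem to softmax, with arbitrary data, unbounded logits and any head dimension $r$. The regularizer is either weight decay in balanced form, which gives their objective exactly for linear and ReLU heads, or ordinary weight decay on the value and output matrices. For all three activations we compute an $\varepsilon$-optimal network in deterministic time $I^{O(dr)}$, where $d$ is the embedding dimension and $I$ is the input length plus $\log(1/\varepsilon)$. Three lower bounds delimit the result. Finding a clique of size $(d-2)r$ reduces to the training problem. Our bound on the number of heads is tight up to an absolute constant. Finally, softmax training with unbalanced weight decay is NP-hard for $d=4$, even with unlimited heads.

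## 1 Introduction

Attention layers are trained by local search on a non-convex objective. Convex duality offers a way to describe their global optima and to compute them. Sahiner et al. (2022) carried this out for one self-attention block. With enough heads, linear attention becomes a nuclear-norm program, and ReLU attention becomes a program with one constrained nuclear norm per activation pattern.

Their theorem has three limitations. It excludes softmax, whose direct convex analysis they regard as intractable. It treats the query-key product as a full $d\times d$ matrix, although real heads have low rank. For ReLU, the constrained norms have no closed form, and the proposed solver takes $O(1/\varepsilon)$ iterations.

We remove all three limitations. Softmax has no finite set of activation patterns. However, on each cell of the arrangement that records the order of the logits, it is uniformly and exponentially close to a rational function of low degree. This lets us check the dual constraint over all heads at once.

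The paper makes the following contributions:

- We prove an exact convex equivalence for softmax, ReLU and linear attention at every head dimension. For fixed $d$, we solve the program in time polynomial in the data and in $\log(1/\varepsilon)$ (Theorem 3.1).
- We show that the exponent cannot be improved without a matching improvement for Clique (Theorem 3.2). The head count has the right order, which also corrects the count stated in the earlier ReLU theorem (Proposition 3.3).
- We show that softmax forces a choice of regularizer. Unbalanced weight decay is NP-hard in fixed dimension, and the balanced penalty is its convex envelope (Theorems 4.1 and 4.2).

### 1.1 Related Work

**Convex formulations.** Convexity at unlimited width, and reduction to finitely many units, are classical (Bengio et al., 2006; Rosset et al., 2007; Bach, 2017). The difficulty lies in solving the resulting program. Pilanci & Ergen (2020) did so for scalar-output ReLU networks in fixed dimension. Sahiner et al. (2021) treated vector outputs with a Frank–Wolfe method, on which Sahiner et al. (2022) build. The linear programs of Bienstock et al. (2023) cover general architectures with bounded weights, but their size is $1/\varepsilon$ raised to a power that grows with the total number of parameters.

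**Softmax attention.** Ergen et al. (2022) obtain a convex model by replacing softmax with a simplex-constrained trainable matrix. Goel et al. (2026) prove fast convergence under a statistical model of the data, and Petit et al. (2026) prove conditional global convergence in the many-head limit. Raikova (2026) studies convex hulls of scalar softmax heads and shows that natural constraints make them non-semialgebraic. We know of no earlier polynomial-time algorithm for high-accuracy global training of many softmax heads on arbitrary data of fixed dimension.

**Hardness of training.** Wang & Pilanci (2023) prove hardness of regularized ReLU training in growing dimension. Froese et al. (2025) prove W[1]-hardness of maximizing a ReLU network, and we borrow their idea of encoding a clique by spike functions. Bartan & Pilanci (2021) found that tractability for quadratic activations depends on the form of the regularizer. Section 4 shows this for softmax, already in fixed dimension.

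## 2 Preliminaries

The data are $X_1,\dots,X_n\in\mathbb R^{s\times d}$, with tokens as rows. The activation $\sigma$ is the identity, the ReLU or the row-wise softmax. Let $\Pi$ be $I_s$ or the average-pooling row $s^{-1}\mathbf 1^\top$, and define

$$\Phi(W):=\begin{bmatrix}\Pi\,\sigma(X_1WX_1^\top)X_1\\ \vdots\\ \Pi\,\sigma(X_nWX_n^\top)X_n\end{bmatrix}\in\mathbb R^{N\times d}.$$

Thus $N=ns$ without pooling and $N=n$ with it. We omit the factor $1/\sqrt d$, as do the proofs of Sahiner et al. (2022). Unmarked norms are Euclidean or Frobenius.

Fix $1\le r'\le r\le d$. A *head* is a pair $(W,U)$. Its query-key product $W=QK^\top\in\mathbb R^{d\times d}$ has rank at most $r$, and its value-output product $U=VO\in\mathbb R^{d\times c}$ has rank at most $r'$. The loss $\mathcal L:\mathbb R^{N\times c}\to[0,\infty)$ is convex and depends on labels $Y\in\mathbb R^{N\times c}$. For $\beta>0$ we study

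$$p_m^*:=\inf_{(W_j,U_j)_{j=1}^m}\ \mathcal L\Big(\sum_{j=1}^m\Phi(W_j)U_j\Big)+\beta\sum_{j=1}^m\rho(W_j)\|U_j\|.\tag{1}$$

We call $\sum_j\rho(W_j)\|U_j\|$ the *cost* of the network, and consider two choices of $\rho$.

**Balanced penalty: $\rho(W)=\|W\|$.** Give each head an undecayed scale $\tau>0$, so that it computes $\tau\Phi(W/\tau)U$. Among all rescalings with the same effective head, the infimum of $\frac12(\|W\|^2+\|U\|^2)$ is $\|W\|\|U\|$. For linear and ReLU heads $\tau$ cancels, so (1) is then ordinary weight decay.

**Value-only penalty: $\rho\equiv1$, for softmax.** With $r'=1$, this describes the standard softmax layer with weight decay on $V$ and $O$, at any value dimension. Indeed, $VO=\sum_l v_lo_l^\top$ splits a head into rank-one heads with the same $W$. Moreover $\frac12(\|V\|^2+\|O\|^2)\ge\sum_l\|v_l\|\|o_l\|$, with equality after rescaling. By Theorem 3.1(a), the two problems have the same value for $m\ge Nc$.

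### 2.1 Implicit Convexity of Linear and ReLU Self-Attention

Theorems 3.1 and 3.3 of Sahiner et al. (2022) concern (1) with the balanced penalty and $r=r'=d$. For linear attention, the output is linear in $Z=\sum_j\mathrm{vec}(W_j)\mathrm{vec}(U_j)^\top$, and the penalty becomes $\|Z\|_*$. For ReLU attention, there is one such variable for every sign pattern of the logits, with a cone constraint on its left factors. The number of patterns has an exponent of order $d^2$. The ReLU equivalence is stated for $m\ge m^*$, where $m^*\le n\min\{d^2,dc\}$.

## 3 Implicit Convexity of Softmax Self-Attention

Let $\|C\|_{(r')}$ be the Euclidean norm of the $r'$ largest singular values of $C$. Define the convex, possibly infinite, function

$$\|F\|_{\rm att}:=\sup\big\{\langle\Lambda,F\rangle:\ \|\Phi(W)^\top\Lambda\|_{(r')}\le\rho(W)\ \text{ whenever }\operatorname{rank}W\le r\big\}.$$

For algorithmic statements, the data, labels and $\beta$ are rational, and $I$ is their total bit length plus $\lceil\log(1/\varepsilon)\rceil$. We assume that $\mathcal L(F)$ can be evaluated to $p$ bits in time polynomial in $I$, $p$ and the bit length of $F$. The squared, hinge and cross-entropy losses qualify.

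For softmax with the balanced penalty, and only there, we also assume that $\{F:\mathcal L(F)\le\mathcal L(0)\}$ lies in a ball of radius $2^{\mathrm{poly}(I)}$ about the origin. This holds for the squared loss. It controls the uniform-attention heads $W=0$, which have zero cost.

**Theorem 3.1.** *Consider linear, ReLU or softmax attention with the balanced penalty, or softmax attention with the value-only penalty.*

*(a) For every $m\ge Nc$,*

$$p_m^*=p^*:=\inf_{F\in\mathbb R^{N\times c}}\ \mathcal L(F)+\beta\|F\|_{\rm att}.\tag{2}$$

*(b) A deterministic algorithm computes, in $I^{O(dr)}$ bit operations, a rational network with at most $Nc$ heads whose objective in (1) is at most $p^*+\varepsilon$.*

Part (a) follows the classical atomic-norm argument, and the substance is part (b). The exponent counts the query-key parameters of a single head. It is independent of $m$, $n$, $s$ and $c$, and no bound on the logits is needed.

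For ReLU with $r=r'=d$, the theorem solves the training problem of Sahiner et al. (2022), with polylogarithmic rather than polynomial dependence on $1/\varepsilon$. For low-rank heads, the exponent is $O(dr)$ rather than $O(d^2)$. The next result shows where this exponent comes from.

**Theorem 3.2.** *Consider ReLU attention with the balanced penalty, or softmax attention with either penalty. Let $d\ge4$, $1\le r\le d$ and $\nu=(d-2)r$. Deciding whether a $B$-vertex graph has a $\nu$-clique reduces, in time $f(d)B^{O(1)}$, to approximating $p^*$ within $1/(f(d)B^{O(1)})$. Here $f$ is computable, the exponents are absolute, $s=2$, $c=1$, and the loss is squared.*

Training is therefore W[1]-hard in $d$, even for $r=1$. A running time of $f(d)I^{o(dr)}$ would find such $\nu$-cliques in time $f'(\nu)B^{o(\nu)}$. The head count is also of the right order.

**Proposition 3.3.** *For all integers $\nu\ge c\ge1$ there is a ReLU instance with squared loss, $d=3$, $s=2$ and $n=4(\nu+c+1)$, such that $p_m^*>p^*$ whenever $m<\nu c$. Here $\nu c\ge Nc/24$.*

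For $\nu=c=100$, this instance needs $10{,}000$ heads, whereas $n\min\{d^2,dc\}=7{,}236$. So the ReLU threshold recalled in Section 2.1 does not hold in general. Theorem 3.1 replaces it by $nsc$, or by $nc$ for pooled classification.

## 4 Unbalanced Weight Decay

Softmax is not homogeneous. Inserting it into the objective of Sahiner et al. (2022) without balancing therefore gives a different problem:

$$q_m^*:=\inf\ \mathcal L\Big(\sum_{j=1}^m\Phi(W_j)U_j\Big)+\frac\beta2\sum_{j=1}^m\big(\|W_j\|^2+\|U_j\|^2\big),\qquad q^*:=\inf_m q_m^*.\tag{3}$$

**Theorem 4.1.** *For softmax attention with $d=4$, $s=2$, $c=1$, $\beta=1$ and squared loss, it is NP-hard to approximate $q^*$ to inverse-polynomial additive accuracy. The same holds for $q_m^*$ with any $m\ge N$.*

Unless $\mathrm P=\mathrm{NP}$, Theorem 3.1(b) thus has no analogue for (3) with softmax. Program (2) is nevertheless the natural convex relaxation of (3). Let $\Omega_{\rm wd}(F)$ be the infimum of $\frac12\sum_j(\|W_j\|^2+\|U_j\|^2)$ over all finite networks with output $F$.

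**Theorem 4.2.** *For softmax attention with the balanced penalty, $\|\cdot\|_{\rm att}$ is the largest convex function below $\Omega_{\rm wd}$. If $\nabla\mathcal L$ is $H$-Lipschitz and all tokens have norm at most $x_{\max}$, then*

$$p^*\le q^*\le\Big(1+\frac{HNx_{\max}^2}{2\beta}\Big)p^*.$$

For the averaged squared loss, $H=1/N$. The factor then depends only on $x_{\max}^2/\beta$.

## 5 Conclusion

In fixed dimension, softmax attention admits exact convexification and polynomial-time global training, provided weight decay is balanced or acts on the value side. The algorithm establishes a complexity bound and is not meant as a practical solver, so we report no experiments. It remains open to remove the sublevel-set assumption in the balanced softmax case and to treat stacks of attention layers.

# Appendix

## A Proofs

### A.1 Preliminaries

The algorithm uses two published facts and Lemmas A.1–A.2. The lower bounds use Lemmas A.3–A.5.

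**Fact 1** (Basu et al., 2006, Chapter 13; Renegar, 1992). Take $M$ integer polynomials in $k$ variables, of degree at most $\Delta\ge2$ and coefficient length at most $\tau$. In time $(M\Delta)^{O(k)}\tau^{O(1)}$ one can list all sign vectors that they attain on $\mathbb R^k$, with an algebraic sample point for each. Each sample point has norm at most $2^{\tau(M\Delta)^{O(k)}}$. It can be approximated within $2^{-p}$ in time $(M\Delta)^{O(k)}(\tau+p)^{O(1)}$.

**Fact 2** (Grötschel et al., 1988, Theorems 4.3.13 and 3.2.1).

(i) A convex function with an evaluation oracle can be minimized over a rational box, within $\delta$, in oracle time polynomial in the size of the box description and $\log(1/\delta)$.

(ii) Suppose each queried point of a rational box is answered by a rational halfspace with that point on its boundary. The ellipsoid method chooses queries until the part of the box lying in all these halfspaces has volume less than $v$. The number and bit length of the queries are polynomial in the size of the box description and $\log(1/v)$, and the method runs in oracle-polynomial time.

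**Lemma A.1.** *Let $A_j\in\mathbb R^{N\times c}$ and $c_j,w_j\ge0$ be finitely many matrices and scalars. There are $w'_j\ge0$, at most $Nc$ of them nonzero, with $\sum w_j'A_j=\sum w_jA_j$ and $\sum w_j'c_j\le\sum w_jc_j$. For rational input they are computable in polynomial time.*

*Proof.* Take a basic optimal solution of the linear program that minimizes $\sum w'_jc_j$ subject to the $Nc$ equations and $w'\ge0$. ∎

The scalar inequality in the next lemma is due to Cody et al. (1969).

**Lemma A.2.** *Let $E_p(x)=\sum_{i\le p}x^i/i!$. Then $0\le 1/E_p(x)-e^{-x}\le2^{-p}$ for all $x\ge0$. If $z\in\mathbb R^s$ has largest entry $z_*$, the probability vector proportional to $(1/E_p(z_*-z_b))_b$ is within $2s2^{-p}$ of $\operatorname{softmax}(z)$ in $\ell_1$.*

*Proof.* We need $e^x-E_p(x)\le2^{-p}e^xE_p(x)$. The left side has only the terms $x^k/k!$ with $k>p$. On the right, $x^k/k!$ has coefficient $2^{-p}\sum_{i\le p}\binom ki\ge1$, and all other coefficients are nonnegative.

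For the second claim, the unnormalized vectors differ by at most $s2^{-p}$ in $\ell_1$, and each has an entry equal to $1$. Normalizing at most doubles the distance. ∎

For the lower bounds we take $s=2$, $\Pi=I_2$ and $\mathcal L(F)=\frac12\|F-Y\|^2$. The standard basis is $e_0,\dots,e_{d-1}$. Put $\varphi(t)=1/(1+e^{-t})$ for softmax and $\varphi(t)=t_+$ for ReLU.

**Lemma A.3.** *For any $q,k\in\mathbb R^d$ there are two samples whose first rows in $\Phi(W)$ differ by $\varphi(q^\top Wk)k^\top$ for every $W$. For softmax, there is also a sample with constant row $k^\top$.*

*Proof.* For softmax, the tokens $(q,q+k)$ give first row $q+\varphi(q^\top Wk)k$, the tokens $(q,q)$ give $q$, and $(k,k)$ give $k$. For ReLU, subtract the first row for $(q,0)$ from that for $(q,k)$. ∎

Fix $\eta,\Gamma>0$. A *test* is a triple $(p,k,S)$ with $p,k\in\mathbb R^d$ and $S\subset\mathbb Z$ finite. For a matrix $W$ put

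$$b=e_0^\top Wk,\qquad R=\frac{p^\top Wk}{\eta b},\qquad \ell_\theta=(p/\eta-\theta e_0)^\top Wk.$$

When $b\ne0$ we have $\ell_\theta=b(R-\theta)$. We say that $W$ *passes* if $b\ne0$ and $\operatorname{dist}(R,S)<1/2$. The *score* of the test is

$$\psi(W)=\begin{cases}2\sum_{\theta\in S}\big[\varphi(\ell_{\theta-1/2})-2\varphi(\ell_\theta)+\varphi(\ell_{\theta+1/2})\big]&\text{for ReLU},\\[2pt] \sum_{\theta\in S}\big[\varphi(\Gamma\ell_{\theta-1/8})-\varphi(\Gamma\ell_{\theta+1/8})\big]&\text{for softmax}.\end{cases}$$

By Lemma A.3, $\psi(W)k^\top$ is a fixed linear combination of rows of $\Phi(W)$ for suitable data.

**Lemma A.4.** *The score vanishes when $b=0$. For ReLU and $b\ne0$, it equals $|b|(1-2\operatorname{dist}(R,S))_+$. For softmax:*

1. *$\psi$ is odd, and $|\psi|\le\min\{1,\Gamma|S||b|\}$.*
2. *If $b>0$, then $\psi\ge0$. In addition, $\psi\ge1-2e^{-\Gamma b/8}$ if $R\in S$, and $\psi\le2e^{-\Gamma b/8}$ if $\operatorname{dist}(R,S)\ge1/4$.*
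3. *If $W$ does not pass, then $\psi\le1/2$.*

*Proof.* For ReLU, use $(y+h)_+-2y_++(y-h)_+=(|h|-|y|)_+$.

For softmax, oddness follows from $\varphi(-t)=1-\varphi(t)$, and the bound $\Gamma|S||b|$ follows from $|\varphi'|\le1$. For $b>0$ and a standard logistic variable $\xi$,

$$\psi=\Pr\big[R+\xi/(\Gamma b)\in S+[-\tfrac18,\tfrac18]\big].$$

Together with $\Pr[|\xi|\ge t]\le2e^{-t}$, this proves items 1 and 2.

For item 3, $b\le0$ gives $\psi\le0$. Otherwise $\operatorname{dist}(R,S)\ge1/2$. Shift each interval by $1/4$ toward $R$. It stays on the same side of $R$, so its probability does not decrease. The original and shifted intervals have pairwise disjoint interiors, so $2\psi\le1$. ∎

**Lemma A.5.** *For the logistic $\varphi$, the function $G(t)=2\varphi(t)-\varphi(2t)-\frac12$ is odd, increasing and bounded. On $(0,\infty)$, the ratio $G(t)/t$ increases strictly from $0$ to a nondegenerate maximum $\gamma$ at a point $t_*$, and then decreases strictly to $0$.*

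*Proof.* With $\tau=\tanh(t/2)$ we have $G=\tau^3/(1+\tau^2)$ and

$$\frac{tG'(t)}{G(t)}=\frac t{\sinh t}\Big(3-\frac{2\tau^2}{1+\tau^2}\Big).$$

For $t>0$, both factors are positive and have negative derivative. Their product falls from $3$ to $0$, so it crosses $1$ exactly once, with nonzero slope. ∎

The constants $t_*$ and $\gamma$ are absolute and can be computed by bisection.

### A.2 Proof of Theorem 3.1

**Part (a).** The outputs of finite networks form a subspace $\mathcal V$. Let $\Omega(F)$ be the infimum of the cost over networks with output $F$, and set $\Omega=\infty$ outside $\mathcal V$. Concatenating networks and scaling the $U_j$ show that $\Omega$ is a seminorm on $\mathcal V$.

A functional $\langle\Lambda,\cdot\rangle$ lies below $\Omega$ exactly when $\langle\Phi(W)^\top\Lambda,U\rangle\le\rho(W)\|U\|$ for every head. Maximizing over $U$ turns this into the constraint that defines $\|\cdot\|_{\rm att}$. Hahn–Banach gives $\Omega=\|\cdot\|_{\rm att}$ on $\mathcal V$. Outside $\mathcal V$ both are infinite, as one sees by taking $\Lambda\perp\mathcal V$.

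Hence $p^*$ is the infimum of (1) over all finite networks. Lemma A.1 reduces any network to $Nc$ heads with the same output and no greater cost. This proves (a).

**Part (b).** Call a quantity *moderate* if it has an efficiently computable bound $2^{\mathrm{poly}(I)}$. Polynomial-time evaluation makes $\mathcal L$ moderate at the vertices of a box of moderate integer radius, and convexity extends this to the whole box. Applying this to a slightly larger box gives a moderate Lipschitz constant.

Steps 1 and 2 treat linear and ReLU heads with $\rho=\|W\|$. They also treat softmax heads with $\rho(W)^2=a+a'\|W\|^2$, where $a'\in\{0,1\}$ and $a>0$ is a rational of length $\mathrm{poly}(I)$. This includes the value-only penalty. Step 3 treats $a=0$.

Call a head a *unit head* if $\rho(W)\|U\|\le1$, and let $\mathcal A$ be the set of outputs of unit heads. In the cases of Steps 1 and 2, the entries of all $A\in\mathcal A$ are bounded in absolute value by $\kappa-1$, for a moderate integer $\kappa$.

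*Step 1: finding the best head.* Let $\Lambda$ and $\delta\in(0,1)$ be rational of length $\mathrm{poly}(I)$, and put $h^*=\sup_{A\in\mathcal A}\langle\Lambda,A\rangle$. We compute, in time $I^{O(dr)}$, a rational unit head with $\langle\Lambda,A\rangle\ge h^*-\delta$.

By the variational formula for singular values, $h^*$ is the supremum of

$$J(Q,K,V)=\frac{\|V^\top\Phi(QK^\top)^\top\Lambda\|}{\rho(QK^\top)}$$

over $Q,K\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{d\times r'}$ with $V^\top V=I_{r'}$. For linear and ReLU heads we also impose $\|QK^\top\|=1$. There are at most $3dr$ variables, and $1/\rho$ is moderate throughout this domain.

The logits are quadratic polynomials in $(Q,K)$. Use Fact 1 to list the $I^{O(dr)}$ sign vectors of the logits and of their differences within rows. Call the corresponding sets *cells*.

On a cell, the linear or ReLU map $\Phi$ is a polynomial, and we put $\tilde J=J$. For softmax, the cell determines a largest logit in each row. Define $\tilde J$ by applying Lemma A.2 to every row. Some $p=\mathrm{poly}(I)$ gives $|J-\tilde J|\le\delta/8$ on the entire, unbounded, cell.

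On each cell, $\tilde J^2$ is a quotient of two polynomials with positive denominator. Clearing denominators multiplies only polynomially many factors, so the degrees and coefficient lengths are $\mathrm{poly}(I)$. The polynomials can be expanded in time $I^{O(dr)}$. Fact 1 therefore decides in that time whether the cell contains a point of the domain with $\tilde J\ge\theta$.

Bisection, testing all cells, gives some $\theta\ge\sup\tilde J-\delta/8$ and a sample point with $\tilde J\ge\theta$. At this point $J\ge h^*-3\delta/8$. If $\theta\le\delta/2$, then $h^*\le\delta$ and we return the zero head.

Otherwise put $W=QK^\top$ and $C=V^\top\Phi(W)^\top\Lambda$, so that $\|C\|\ge\rho(W)\delta/4$. Set

$$O=(1-\delta')\frac{C}{\|C\|\rho(W)},$$

where $\delta'=2^{-\mathrm{poly}(I)}$ satisfies $\delta'h^*\le\delta/4$. The head $(W,VO)$ has cost $1-\delta'$ and inner product $(1-\delta')J$ with $\Lambda$. Both $\Phi$ and $\rho$ are globally Lipschitz with moderate constants, and the sample point has norm at most $2^{I^{O(dr)}}$. Rounding $Q,K,V,O$ to $I^{O(dr)}$ bits therefore keeps the cost below $1$ and loses at most $\delta/4$. It also preserves the rank bounds.

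*Step 2: assembling a network.* We run the ellipsoid method on the dual and recover a primal solution from its cuts, in the manner of Nemirovski et al. (2010). Let $\delta=\varepsilon/4$ and take a moderate positive integer $t_0\ge\mathcal L(0)/\beta$. Let $D\ge1$ be a moderate integer Lipschitz constant for $\mathcal L$, in the entrywise $\ell_1$ norm, on $\mathcal B=\{\|F\|_\infty\le\kappa t_0\}$. On $\mathcal D=\{\|\Lambda\|_\infty\le D\}$ define

$$\Theta(\Lambda)=\min_{F\in\mathcal B}\big[\mathcal L(F)+\langle\Lambda,F\rangle\big]+\inf_{0\le t\le t_0,\ A\in\mathcal A}t\big(\beta-\langle\Lambda,A\rangle\big).$$

A network with objective at most $\mathcal L(0)$ has output $F=\sum t_jA_j\in\mathcal B$, where $A_j\in\mathcal A$ and $\sum t_j\le t_0$ is its cost. Its objective equals $\mathcal L(F)+\langle\Lambda,F\rangle+\sum t_j(\beta-\langle\Lambda,A_j\rangle)$. Hence $\Theta\le p^*$.

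At a query $\Lambda_k$, run Fact 2(i) and Step 1 with accuracy $\delta/(4t_0)$. They yield $F_k\in\mathcal B$, $t_k\in\{0,t_0\}$ and a unit head with output $A_k$ that together attain $\Theta(\Lambda_k)$ within $\delta$. Compute approximations of length $\mathrm{poly}(I)$ with

$$|\hat L_k-\mathcal L(F_k)|\le\delta/2,\qquad Dt_0\|\hat A_k-A_k\|_1\le\delta/2.$$

The affine function

$$g_k(\Lambda)=\hat L_k+\beta t_k+\langle\Lambda,F_k-t_k\hat A_k\rangle$$

satisfies $g_k(\Lambda_k)\le p^*+2\delta$. Answer the query with the halfspace $\{g_k\ge g_k(\Lambda_k)\}$, or stop if $g_k$ is constant. After $\mathrm{poly}(I)$ queries,

$$\max_{\Lambda\in\mathcal D}\min_k g_k(\Lambda)\le p^*+3\delta.\tag{4}$$

This is immediate if some $g_k$ is constant. Otherwise, suppose (4) fails. The slopes are moderate, so $\mathcal D$ contains a cube of side $2^{-\mathrm{poly}(I)}$ on which every $g_k$ exceeds $p^*+2\delta$. No cut removes any point of this cube, contradicting Fact 2(ii).

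By linear programming duality, we can compute a probability vector $\lambda$ with

$$\sum_k\lambda_k(\hat L_k+\beta t_k)+D\Big\|\sum_k\lambda_k(F_k-t_k\hat A_k)\Big\|_1\le p^*+3\delta.$$

Put $w_k=\lambda_kt_k$. Convexity and the Lipschitz bound give

$$\mathcal L\Big(\sum_k w_k\hat A_k\Big)+\beta\sum_k w_k\le p^*+\tfrac72\delta.$$

Apply Lemma A.1 to the $\hat A_k$, with $c_k=1$, to leave at most $Nc$ nonzero weights. Their sum is at most $t_0$, so replacing $\hat A_k$ by $A_k$ adds at most $\delta/2$. The heads $(W_k,w_kU_k)$ have objective at most $p^*+\varepsilon$. All queries have length $\mathrm{poly}(I)$, so the total time is $I^{O(dr)}$.

*Step 3: balanced softmax.* Again let $\delta=\varepsilon/4$. Take a network with objective at most $\min\{p^*+\delta,\mathcal L(0)\}$. Its cost is at most $t_0$, and its output is moderate by the sublevel-set assumption. Softmax has bounded second derivatives, so

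$$\|\Phi(W)-\Phi(0)-\Phi'(0)[W]\|\le C_2\|W\|^2$$

for a moderate $C_2$.

Replace each head with $0<\|W_j\|<\eta$ by $(\mu W_j,U_j/\mu)$, where $\mu=\eta/\|W_j\|$. Delete the heads with $W_j=0$. Then add a term $\Phi(0)U_0$ that restores the original value of $\sum_jU_j$. It can be realized by $d$ rank-one heads with $W=0$.

The cost is unchanged, and so are the constant and linear Taylor terms of the output. The output thus moves by at most $2C_2\eta t_0$. For some $\eta=2^{-\mathrm{poly}(I)}$, the loss changes by at most $\delta$.

The heads with nonzero $W_j$ now satisfy $\sum\|U_j\|\le t_0/\eta$. Their total output is therefore moderate, and hence so is $\Phi(0)U_0$. The matrix $\Phi(0)$ is rational of length $\mathrm{poly}(I)$, so its pseudoinverse is moderate. We may thus choose $U_0$ moderate without changing the output.

The sum of all $\|U_j\|$ is now moderate. Let $\rho_a(W)=(a+\|W\|^2)^{1/2}$, so that

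$$\|W\|\le\rho_a(W)\le\|W\|+\sqrt a.$$

For some $a=2^{-\mathrm{poly}(I)}$, the upper inequality shows that the optimum for $\rho_a$ is at most $p^*+3\delta$. Solve that problem within $\delta$ by Steps 1 and 2. By the lower inequality, the resulting network has balanced objective at most $p^*+\varepsilon$. ∎

### A.3 Proof of Theorem 3.2

Let the vertices be $0,\dots,B-1$, adding isolated ones so that $B\ge d$. In this proof, implicit constants may depend computably on $d$.

*Step 1: encoding cliques by tests.* A *slot* is a pair $(a,j)$ with $2\le a<d$ and $0\le j<r$, so there are $\nu$ slots. Put $H=10B^4$, $u=e_0+\dots+e_{r-1}$ and

$$k_{jj'}=\frac{e_j+B^2e_{j'}}{1+B^2}.$$

Let $S_E$ consist of the integers $y_0+By_1+B^2y_2+B^3y_3$, with digits in $\{0,\dots,B-1\}$, for which $y_0$ and $y_3$ are adjacent. We use $T=O(1)$ tests:

1. $(He_a,e_j,H\{0,\dots,B-1\})$ for every slot, and $(He_1,e_j,\{Hj\})$ for every $j<r$.
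2. $(H(1+B^2)e_1,\ k_{jj'},\ \{H(j+B^2j')\})$ for all distinct $j,j'<r$.
3. $((1+B^2)(e_a+Be_{a'}),\ k_{jj'},\ S_E)$ for all distinct slots $(a,j)$ and $(a',j')$.

Every key $k$ satisfies $u^\top k=1$ and $\|k\|\le1$.

Suppose there is a clique. Put its vertices in the slots of a matrix $Z$, set $Z_{1j}=j$ for $j<r$, and let all other entries be zero. Then $W^\circ=e_0u^\top+\eta Z$ has rank at most $r$ and $\|W^\circ\|^2=r+O(\eta^2B^2)$. In every test it has $b=1$ and $R\in S$.

Conversely, suppose that some $W$ passes all tests. Put $x_{aj}=W_{aj}/(\eta W_{0j})$. By the first group, $x_{aj}$ is within $1/(2H)$ of an integer $\bar x_{aj}\in[0,B-1]$, and $\bar x_{1j}=j$. For every row $a\ge1$,

$$(1+B^2)\frac{e_a^\top Wk_{jj'}}{\eta\, e_0^\top Wk_{jj'}}=x_{aj}+B^2x_{aj'}+(\mu-1)(x_{aj}-x_{aj'}),\qquad \mu=\frac{(1+B^2)W_{0j}}{W_{0j}+B^2W_{0j'}}.\tag{5}$$

If $j=j'$, then $\mu=1$. Otherwise the second group, together with $|x_{1j}-x_{1j'}|\ge1/2$, gives $|\mu-1|\le2B^2/H$. Hence (5) is within $3B^3/H$ of $\bar x_{aj}+B^2\bar x_{aj'}$.

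The ratio $R$ in a test of the third group is therefore within $3B^3(1+B)/H<1/2$ of the integer

$$\bar x_{aj}+B\bar x_{a'j}+B^2\bar x_{aj'}+B^3\bar x_{a'j'}.$$

Since the test is passed, this integer lies in $S_E$. The $\nu$ vertices in the slots are thus pairwise adjacent.

*Step 2: a gap in the dual constraint.* Write $w=e_0^\top Wu$, $h=\sum_t\psi_t(W)k_t$ and $\Psi=\sum_t\psi_t(W)=u^\top h$, with sums over the tests. By Lemma A.3, we can choose $O(B^4)$ samples and their labels so that

$$\Phi(W)^\top Y=Mg(w)u+h.$$

Here $g\equiv1$ for value-only softmax, $g=G$ for balanced softmax, and $g(w)=w_+$ for ReLU. Whenever $g(w)>0$, projection onto $u$ and concavity of the square root give

$$0\le\|\Phi(W)^\top Y\|-M\sqrt r\,g(w)-\frac{\Psi}{\sqrt r}\le\frac{\|h\|^2}{2M\sqrt r\,g(w)}.\tag{6}$$

Let $J(W)=\|\Phi(W)^\top Y\|/\rho(W)$. Choose an integer $\Gamma=O(1)$ with $2Te^{-\Gamma t_*/(8r)}\le1/8$.

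For softmax, Step 1 and Lemma A.4 give two bounds. If there is a clique, then $\Psi\ge T-1/8$ at $W^\bullet=(t_*/r)W^\circ$. If there is none, then $\Psi\le T-1/2$ everywhere. In both cases $\|h\|\le T$ and $\|h\|=O(B^4)\|W\|$.

*Value-only softmax.* By (6), a clique gives $J(W^\bullet)\ge M\sqrt r+(T-\frac18)/\sqrt r$. Without a clique, $J\le M\sqrt r+(T-\frac12)/\sqrt r+O(1/M)$ everywhere.

*Balanced softmax.* A clique gives

$$J(W^\bullet)\ge Mr\gamma+\frac{T-1/8}{t_*}-O(M\eta^2B^2).$$

Suppose there is no clique. Since $J$ is even, assume $w\ge0$, and note that $\|W\|\ge w/\sqrt r$. Let $t_1=t_*(T-\frac12)/(T-\frac38)<t_*$. If $w\le t_1$, then

$$J\le MrG(t_1)/t_1+O(B^4)\le Mr\gamma,$$

provided $M/B^4$ exceeds a constant. If $w>t_1$, then (6) gives

$$J\le Mr\gamma+\frac{T-3/8}{t_*}+O(1/M).$$

*ReLU.* A clique gives $J(W^\circ)\ge Mr+T/r-O(M\eta^2B^2)$. Suppose there is no clique. Scale $W$ to norm $\sqrt r$ and put $\Delta=\|W-e_0u^\top\|$. Then $w=r-\Delta^2/2$ and $\|h\|\le T\sqrt r$. At least one score vanishes, so $\Psi\le(T-1)(1+\Delta)$. If $w\le r/2$, then $J\le Mr/2+T\le Mr$ for $M\ge2T$. Otherwise (6) gives

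$$J\le Mr-\frac{M\Delta^2}2+\frac{(T-1)(1+\Delta)}r+O(1/M)\le Mr+\frac{T-1}r+O(1/M).$$

In each case, take $M=C_1B^4$ and then $\eta=1/(C_2B^3)$, for sufficiently large integer constants $C_1,C_2$. We can then compute a rational $\beta>0$ and a constant $g_0>0$ such that $J\le\beta$ everywhere if there is no clique, while $J\ge\beta+g_0$ at the exhibited matrix if there is one.

*Step 3: a gap in the training value.* Without a clique, every network satisfies $\langle Y,F\rangle\le\beta\cdot\text{cost}$. This includes heads with $\rho(W)=0$, for which $\Phi(W)^\top Y=0$. Hence $p^*=\frac12\|Y\|^2$.

With a clique, use one head with the exhibited $W$, and with $U$ of length $t$ in the direction of $\Phi(W)^\top Y$. Its objective is at most

$$\tfrac12\|Y\|^2-tg_0\rho(W)+\tfrac12t^2\|\Phi(W)\|^2.$$

The best $t$ improves on $\frac12\|Y\|^2$ by $g_0^2\rho(W)^2/(2\|\Phi(W)\|^2)$. All data have magnitude at most $f(d)B^{O(1)}$, so the improvement is at least $1/(f(d)B^{O(1)})$. ∎

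### A.4 Proof of Proposition 3.3

For $x\in[c]$ and $y\in[\nu]$, let $\psi_x$ and $\psi'_y$ be the ReLU scores of the tests $(e_1,e_0,\{x\})$ and $(e_2,e_0,\{y\})$. They involve $2c+1$ and $2\nu+1$ distinct ReLU terms, so Lemma A.3 realizes them with $n=4(\nu+c+1)$ samples. Then $N=2n\le24\nu$.

Writing $z_j=U_j^\top e_0\in\mathbb R^c$, the matrices

$$A(F)=\sum_j(\psi_x(W_j))_x\,z_j^\top,\qquad A'(F)=\sum_j(\psi'_y(W_j))_y\,z_j^\top$$

are linear functions of the output $F$. Let $Y$ be the output of the $\nu c$ heads

$$W=(e_0+\eta xe_1+\eta ye_2)e_0^\top,\qquad U=e_0f_x^\top,$$

where $f_1,\dots,f_c$ is the standard basis of $\mathbb R^c$. Then $A(Y)=\nu I_c$, and $A'(Y)$ is the all-ones matrix. Fix $\delta>0$ with $6\delta(\nu c+2\delta)<1/4$. Choose $\eta$ so that this network has cost at most $\nu c+\delta$.

Consider any network with objective at most $p^*+\beta\delta$. Its cost is at most $\nu c+2\delta$, and $\|F-Y\|^2\le2\beta(\nu c+2\delta)$. For small enough $\beta$, it follows that $\operatorname{tr}A(F)\ge\nu c-\delta$ and that every entry of $A'(F)$ is at least $1/2$.

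By Lemma A.4, head $j$ has at most one $x_j$ with $\psi_{x_j}\ne0$, and at most one $y_j$ with $\psi'_{y_j}\ne0$. Choose these arbitrarily if there are none. Put $\zeta_j=|e_0^\top W_je_0|\,z_j$ and $a_j=|\zeta_j[x_j]|$. Then $\sum\|\zeta_j\|\le\nu c+2\delta$ and $\sum a_j\ge\nu c-\delta$. By Cauchy–Schwarz,

$$\sum_j\sqrt{\|\zeta_j\|^2-a_j^2}\le\sqrt{3\delta\cdot2(\nu c+2\delta)}<\tfrac12.$$

If some pair $(y,x)$ differed from every $(y_j,x_j)$, this sum would bound the entry $A'(F)[y,x]$, a contradiction. So the network has at least $\nu c$ heads, and $p_m^*\ge p^*+\beta\delta$ for $m<\nu c$. ∎

### A.5 Proof of Theorem 4.1

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete (Garey & Johnson, 1979, problem SP17). The input is three lists of $\nu$ positive integers, in unary. The question is whether they can be matched into triples $(x,y,x+y)$.

Let $B$ exceed $\nu$, all the integers, and a sufficiently large absolute constant. Put $\eta=B^{-3}$ and $\Gamma=B$. Implicit constants are now absolute.

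*The instance.* Let $p_1=e_1$, $p_2=e_2$ and $p_3=e_1+e_2$. For $\alpha\in[3]$ and $\theta\in[B]$, let $\psi_{\alpha\theta}$ be the score of $(p_\alpha,e_3,\{\theta\})$, and let $R_\alpha$ be its ratio. Then $R_3=R_1+R_2$. For head $j$, put $b_j=e_0^\top W_je_3$ and $v_j=e_3^\top U_j$. Lemma A.3 gives $\Theta(B)$ samples, with $N\ge\nu$, for which

$$\sum_j\psi_{\alpha\theta}(W_j)v_j\qquad\text{and}\qquad\sum_jG(b_j)v_j\tag{7}$$

are linear functionals of $F$ of norm $O(1)$.

Define the *canonical head* for $(x,y)$ by

$$W=t_*(e_0+\eta xe_1+\eta ye_2)e_3^\top,\qquad U=t_*e_3.$$

All queries $q$ in the construction are orthogonal to $e_3$. On a sample $(q,q+e_3)$, both outputs of a canonical head therefore equal $t_*\varphi(q^\top We_3)$. This depends on at most one of $x$, $y$ and $x+y$. On the remaining samples its output is constant.

Consequently, the total output of $\nu$ canonical heads is determined by their three lists of values $x$, $y$ and $x+y$. Let $F^\circ$ be the vector obtained from the input lists by this rule, whether or not a matching exists.

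Choose $\Lambda$ with $\langle\Lambda,F\rangle=\gamma^{-1}\sum_jG(b_j)v_j$, and set $Y=F^\circ+\Lambda$. With $C_0=\frac12\|\Lambda\|^2+\langle\Lambda,F^\circ\rangle$, the objective (3) equals

$$C_0+\tfrac12\|F-F^\circ\|^2+\sum_j\mathcal E(W_j,U_j),\qquad \mathcal E(W,U)=\tfrac12(\|W\|^2+\|U\|^2)-\frac{G(b)v}\gamma.\tag{8}$$

The entries other than $b$ and $v$ contribute half their squares to $\mathcal E$. The remaining part is

$$\tfrac12\big(v-G(b)/\gamma\big)^2+\tfrac12\big(b^2-G(b)^2/\gamma^2\big).$$

By Lemma A.5, this is nonnegative and vanishes only at $(0,0)$ and $\pm(t_*,t_*)$. Its Hessian is positive definite at these points, and it grows quadratically at infinity. With $h_0=(t_*e_0e_3^\top,t_*e_3)$, there is therefore an absolute $c_1>0$ such that

$$\mathcal E(W,U)\ge c_1\operatorname{dist}\big((W,U),\{0,\pm h_0\}\big)^2.\tag{9}$$

*A matching gives a small objective.* Its $\nu$ canonical heads have $F=F^\circ$ and

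$$\sum_j\mathcal E=\tfrac12t_*^2\eta^2\sum_j(x_j^2+y_j^2)\le E_0:=t_*^2B^{-3}.$$

So the optimum is at most $C_0+E_0$ for every $m\ge\nu$.

*A small objective gives a matching.* Suppose a network of any size has objective at most $C_0+2E_0$. By (8) and (9), $\|F-F^\circ\|=O(B^{-3/2})$, and the squared distances in (9) sum to $O(B^{-3})$.

Call a head *light* if $0$ is a nearest point in (9), and *heavy* otherwise. Since $|\psi_{\alpha\theta}|\le\Gamma|b|$ and $|G(b)|\le\gamma|b|$, all light heads together contribute $O(B^{-2})$ to each sum in (7). Negating a head does not change its terms in (7). In analyzing those sums, we may thus assume that every heavy head has $b_j,v_j=t_*+O(B^{-3/2})$.

The second functional in (7) equals $\nu G(t_*)t_*$ at $F^\circ$. The number $\nu'$ of heavy heads therefore satisfies $\nu'(1+O(B^{-3/2}))=\nu+O(B^{-3/2})$. Since $\nu\le B$, we get $\nu'=\nu$.

Let $n_{\alpha\theta}$ be the multiplicity of $\theta$ in list $\alpha$. By Lemma A.4, the first functional is at least $t_*n_{\alpha\theta}-o(1)$ at $F^\circ$. Hence

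$$\sum_{j\text{ heavy}}\psi_{\alpha\theta}(W_j)\ge n_{\alpha\theta}-o(1).$$

Each term is at most $1$, and is at most $2e^{-Bt_*/16}$ unless $|R_\alpha(W_j)-\theta|<1/4$. So at least $n_{\alpha\theta}$ heavy heads have $R_\alpha$ within $1/4$ of $\theta$.

There are exactly $\nu$ heavy heads, so rounding their ratios reproduces each input list with its multiplicities. Since $R_3=R_1+R_2$ and the three rounding errors total less than $1$, every head gives a triple $(x,y,x+y)$. This is a matching.

The two cases are separated by $E_0=\Theta(B^{-3})$. Finally, only networks with $\|F-Y\|\le\|Y\|$ matter for the optimum. Perturbing $Y$ by $\zeta\le1$ therefore changes the optimum by at most $\zeta(\|Y\|+2)$. As $\|Y\|=B^{O(1)}$, rounding the labels to $O(\log B)$ bits preserves the gap. ∎

### A.6 Proof of Theorem 4.2

The arithmetic-geometric mean inequality gives $\|\cdot\|_{\rm att}\le\Omega_{\rm wd}$ and $p^*\le q^*$.

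Fix a network with output $F$ and balanced cost $P$, and discard heads with $U_j=0$. A head with $W_j=0$ can be split into many equal copies with arbitrarily small total weight decay. For the other heads, put $t_j=\|U_j\|/\|W_j\|$.

For $\lambda\ge1$, take $k_j=\lceil\lambda t_j\rceil$ copies of $(W_j,\lambda U_j/k_j)$. This shows that

$$\Omega_{\rm wd}(\lambda F)\le\lambda P+\tfrac12\sum_j\|W_j\|^2.$$

Any convex $g\le\Omega_{\rm wd}$ has $g(0)\le0$, and hence $g(F)\le g(\lambda F)/\lambda$. Letting $\lambda\to\infty$ gives $g(F)\le P$. Taking the infimum over networks proves $g\le\|\cdot\|_{\rm att}$.

For the last bound, choose independent $k_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ with mean $t_j$, so that $\operatorname{Var}k_j\le t_j$. Take $k_j$ copies of $(W_j,U_j/t_j)$. The expected weight decay of these heads is $\sum t_j\|W_j\|^2=P$, and the expected output of the network is $F$.

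Every row of $\Phi(W)$ is an average of tokens, so $\|\Phi(W)\|^2\le Nx_{\max}^2$. The total variance of the output is therefore at most $Nx_{\max}^2P$. Smoothness of $\mathcal L$ yields

$$q^*\le\mathcal L(F)+\big(\beta+\tfrac12HNx_{\max}^2\big)P.$$

Since $\mathcal L\ge0$, taking the infimum over networks completes the proof. ∎
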